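# Closest assignment constraints with bounded integrality gap: the Euclidean plane versus space

Claude

*Autonomous unpublished manuscript*

**Keywords:** Discrete location; Integer programming; Closest assignment; Extended formulations; Integrality gap

## Abstract

We consider the discrete location problem in which $p$ plants are opened, every client goes to a closest plant, and the assignments yield arbitrary nonnegative profits. For clients and sites forming finite subsets of the Euclidean plane, we give a polynomial number of linear constraints, with auxiliary variables and independent of the profits, whose integrality gap is bounded by a large absolute constant. A constant-factor approximation algorithm follows. The classical constraints have linear gap even on a line. In three dimensions we prove, without complexity assumptions, that any constant gap requires $2^{n^{\Omega(1)}}$ inequalities on some instances with $n$ points.

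## 1. Introduction

Let $I$ (clients) and $J$ (sites) be finite sets of points in a Euclidean space. Let $n=|I|+|J|$, and let $d_{ij}$ be the distance from $i$ to $j$. Tied distances are allowed and a client may coincide with a site, but two clients, or two sites, never share a position. Plants are opened at $p$ sites, $1\le p\le |J|$, and every client is assigned to a closest plant. Assigning $i$ to $j$ yields a profit $w_{ij}\ge 0$, which need not be related to $d_{ij}$. With the usual variables, the problem is

$$\max\ \sum_{i\in I}\sum_{j\in J}w_{ij}x_{ij}\tag{1}$$

$$\text{s.t.}\quad \sum_{j\in J}x_{ij}=1\quad\forall i\in I,\tag{2}$$

$$0\le x_{ij}\le y_j\le 1\quad\forall i\in I,\ j\in J,\tag{3}$$

$$\sum_{j\in J}y_j=p,\tag{4}$$

$$\sum_{a:\,d_{ia}>d_{ij}}x_{ia}+y_j\le 1\quad\forall i\in I,\ j\in J,\tag{5}$$

$$x,\ y\ \text{integer}.\tag{6}$$

Inequalities (5) are one of many sets of *closest assignment constraints* (CAC). Espejo et al. (2012) ordered the known sets by the strength of their linear relaxations and added a new undominated one. Their comparison is relative. It leaves open whether any set of CAC of reasonable size gives a bound close to the integer optimum.

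To make this precise, let $P$ be the convex hull of the solutions of (2)–(6). A *formulation* is a polytope, in the variables $x,y$ and possibly others, whose projection contains $P$. It may depend on $I$, $J$ and $p$, but not on $w$. Its *size* is the number of inequalities describing it. It has *gap* at most $C$ if, for every $w\ge0$, its maximum of (1) is at most $C$ times the maximum over $P$. Equivalently, it implies every valid inequality $w\cdot x\le\delta$ with $w\ge 0$, up to the factor $C$ on the right hand side.

We show that the answer depends on the dimension.

**Theorem 1.1.** *There is an absolute constant $C$ such that every instance in the Euclidean plane has a formulation with $O(n^{14})$ variables and constraints and gap at most $C$. For rational data, this formulation and a feasible solution with at least $1/C$ times the optimal profit can be computed in polynomial time.*

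**Theorem 1.2.** *For every $C\ge1$ there are $\gamma>0$ and arbitrarily large instances in $\mathbb R^3$, without ties, for which every formulation with gap at most $C$ has size at least $2^{n^\gamma}$. Moreover, approximating (1)–(6) in $\mathbb R^3$ within any constant factor is NP-hard.*

Theorem 1.1 is a structural result. Its constant is very large, and we have not tried to reduce it or the exponent. The proof splits the assignments of any feasible solution into star-shaped *blocks*. The blocks around a given center have a compact exact description, and the splitting can be chosen so that only boundedly many blocks meet at any place and scale.

Section 2 discusses earlier work. Sections 3 and 4 describe the convex hull of the blocks, and Section 5 proves the splitting. Section 6 gives the new constraints and proves Theorem 1.1. Theorem 1.2 is proved in Section 7, and Section 8 concludes.

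## 2. Earlier constraints and their integrality gap

CAC go back to Rojeski and ReVelle (1970), and (5) is due to Wagner and Falkson (1975). Other sets arose in competitive location (Dobson and Karmarkar, 1987) and obnoxious location (Belotti et al., 2007). Cánovas et al. (2007) strengthened (5) with a second client $k$:

$$\sum_{a:\,d_{ia}>d_{ij}}x_{ia}+\sum_{a:\,d_{ia}\le d_{ij},\ d_{ka}>d_{kj}}x_{ka}+y_j\le1.\tag{7}$$

Every other inequality compared or introduced by Espejo et al. (2012) involves the assignment variables of a single client. All of them together have a linear gap.

**Example 2.1.** Place sites at $1,\dots,2m$ on a line, place a client $i_k$ at $-k$ for $k=2,\dots,m+1$, and let $p=m$. Client $i_k$ yields profit 1 at site $k$ and 0 elsewhere. All clients go to the same plant, so the optimum is 1.

Now set $y_j=1/2$ for all $j$ and $x_{i_k1}=x_{i_kk}=1/2$ for all $k$. On $y$ and the variables of $i_k$, this point is the average of the solutions that open $\{k,\dots,k+m-1\}$ and its complement. It therefore satisfies every valid single-client inequality. It also satisfies (7), whose second sum is empty. Its value is $m/2=n/6$.

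Further facets were found by Vasilyev et al. (2013), and Gaar and Sinnl (2026) give a recent use of CAC. In the absence of ties, each $x_{ij}$ is a difference of two monomials in the variables $1-y_a$, so results on multilinear polytopes apply. They cover one client with a cardinality constraint (Chen et al., 2023), and points on a line when $p$ is free (Del Pia and Khajavirad, 2024).

For arbitrary rankings of the sites, the problem contains assortment optimization, which is NP-hard to approximate within $|J|^{1-\varepsilon}$ (Aouad et al., 2018). For related planar location and packing problems, Voronoi separators give exact algorithms of complexity $n^{O(\sqrt p)}$ (Marx and Pilipczuk, 2015) and quasi-polynomial approximation schemes (Pilipczuk et al., 2018). Cohen-Addad et al. (2018) separated dimensions two and three for the exact solution of the $p$-median problem with penalties, under the Exponential Time Hypothesis. We know of no earlier polynomial-size formulation, or polynomial-time algorithm, with a constant guarantee for (1)–(6) in the plane.

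Some loss is unavoidable in Theorem 1.1, as a known lower bound shows.

**Proposition 2.1.** *There are arbitrarily large instances in the plane for which every formulation with gap 1 has size $2^{\Omega(\sqrt n)}$.*

**Proof.** Take as sites the vertices of the $m\times m$ integer grid and $m^2$ remote points, and let $p=m^2$. For each ordered pair $(a,b)$ of adjacent grid vertices, place a client $i$ at $(2a+b)/3$. Any subset of the grid can be opened, and $x_{ia}=y_a$, $x_{ib}=y_b-y_ay_b$. Hence the $x$-projection of $P$ maps linearly onto the correlation polytope of the grid. That polytope has extension complexity $2^{\Omega(m)}$ (Aboulker et al., 2019).

Add equations (2) to a formulation with gap 1. Under (2), every objective in $x$ differs from a nonnegative one by a constant. So the formulation has the same $x$-projection as $P$. □

## 3. Sets that do not alternate

Regard $V=\{1,\dots,N\}$, $N\ge3$, as the vertices of a convex polygon, in this order. Two sets $E,E'\subseteq V$ *alternate* if four vertices, in cyclic order, belong alternately to $E\setminus E'$ and $E'\setminus E$. A set *obstructs* a diagonal if it contains neither endpoint and has vertices on both sides.

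The next result is essentially the chord lemma of Raman and Ray (2018); see also Raman and Singh (2026). We include a proof following their idea.

**Lemma 3.1.** *If no two members of a family of subsets of $V$ alternate, the polygon has a triangulation in which no diagonal is obstructed by a member.*

**Proof.** We first find one unobstructed diagonal when $N\ge4$. A cyclic interval obstructs nothing, so assume that some members are not cyclic intervals, and let $E_0$ be inclusion-minimal among them. Two vertices outside $E_0$ split it into two nonempty parts. Draw these vertices at the far left and far right, so that $E_0$ has a lower and an upper part.

Consider the diagonals $ab$ with $a$ in the lower part and $b$ in the upper part. If $E$ obstructs $ab$, then $E\setminus E_0\neq\emptyset$ by minimality. This difference lies on one side of $ab$, since $E$ and $E_0$ do not alternate. Call $E$ a left or right obstruction accordingly. The leftmost of these diagonals has no right obstruction. Among those with no right obstruction, choose $ab$ with the fewest vertices on its right.

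Suppose that $E$ obstructs $ab$. Its vertices on the right belong to $E_0$. By symmetry we may assume that one of them is in the upper part; let $b'$ be the first such vertex after $b$. Let $W$ be the stretch of the polygon from $b$, included, to $b'$, excluded. Then $E\cap W=\emptyset$.

By the choice of $ab$, the diagonal $ab'$ has a right obstruction $E'$. This set meets $W$, as otherwise it would be a right obstruction of $ab$. Take a vertex of $E\setminus E_0$, a vertex of $E'\cap W$, the vertex $b'$ and a vertex of $E'\setminus E_0$. These four show that $E$ and $E'$ alternate, a contradiction.

Now cut the polygon along $ab$ and apply induction to the restrictions of the family to both pieces. If a member obstructed a diagonal of one piece while its restriction did not, it would avoid $a$ and $b$ and have vertices on both sides of $ab$. This is impossible. □

Suppose that each $v\in V$ has a set $L_v\subseteq V\setminus\{v\}$ and a list of at most $\Lambda$ labels. Each label is of exactly one of three kinds: *chosen*, *marked* or neither. For each $v<N$, certain pairs of labels are permitted on $(v,v+1)$. A labeling is *valid* if all consecutive pairs are permitted and every vertex of $L_v$ is marked whenever $v$ is chosen. We encode labelings as 0/1 vectors indexed by vertex-label pairs.

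**Proposition 3.2.** *If no two of the sets $L_v\cup\{v\}$ alternate, the convex hull of the valid labelings is the linear image of a polytope with $O(N^3\Lambda^3)$ variables and constraints. This polytope can be built, and its rational points decomposed into valid labelings, in polynomial time.*

**Proof.** Call a triangle with labeled vertices *allowed* if the following hold.

(a) Any two of its vertices of the form $v,v+1$ carry a permitted pair.

(b) If $a$ is a chosen vertex of the triangle, every vertex of the triangle in $L_a$ is marked.

(c) If $a$ is a chosen vertex and $v\in L_a$ lies strictly beyond the side opposite to $a$, then $v\in L_{a'}$ for a chosen endpoint $a'$ of that side.

We claim that a labeling is valid if and only if some triangulation consists of allowed triangles.

Given such a triangulation, let $a$ be chosen and $v\in L_a$. Start at a triangle containing $a$. If $v$ is not one of its vertices, $v$ lies beyond one of its sides. That side has a chosen endpoint $a'$ with $v\in L_{a'}$, which is either $a$ or is given by (c). Cross this side and repeat. We reach a triangle containing $v$, and $v$ is marked by (b). Together with (a), this proves validity.

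Conversely, take a valid labeling. For each marked $v$, let

$$E_v=\{v\}\cup\{a\ \text{chosen}: v\in L_a\}.$$

Suppose that $E_v$ and $E_{v'}$ alternate. Join the two witnesses in $E_v\setminus E_{v'}$ by a path of at most two chords through $v$, and join the other two likewise through $v'$. The paths share no vertex and must cross. So a chord $av$ crosses a chord $a'v'$, where $a,a'$ are chosen, $v\in L_a\setminus L_{a'}$ and $v'\in L_{a'}\setminus L_a$. Chosen vertices are not marked, so $L_a\cup\{a\}$ and $L_{a'}\cup\{a'\}$ alternate, a contradiction. Lemma 3.1 therefore applies to the sets $E_v$. Its triangulation satisfies (c), while (a) and (b) follow from validity. This proves the claim.

The polytope is now obtained as in Martin et al. (1990). For a triangle $r<s<t$, call $rt$ its base and the other sides its legs. Introduce a nonnegative weight for each allowed labeled triangle. Require total weight 1 on the triangles with base $1N$. For each labeled diagonal, require that the triangles having it as base weigh as much as those having it as a leg. The value of a vertex-label pair is read from the triangles having that vertex in the middle, or from those with base $1N$ for the vertices $1$ and $N$.

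Every allowed labeled triangulation solves this system. Given any solution, start from a triangle of positive weight with base $1N$, and extend it across legs to a labeled triangulation with positive weights. Subtract the largest possible multiple of it and repeat. Each step makes a variable zero. When no weight remains on base $1N$, none remains elsewhere, by downward induction on $t-r$. This gives the decomposition. □

## 4. The convex hull of the blocks on a core

We work in the plane until Section 7, and write $B(c,r)$ for a closed disk. A *core* $b$ has a center $o_b$ and a scale $s_b>0$. For a pair $e=(i,j)$ with $d_{ij}>0$, put

$$D_e=B(i,d_{ij}),\qquad \nu_e=\frac{j-i}{d_{ij}},\qquad K_e=\operatorname{conv}\bigl(D_e\cup B(o_b,s_b/32)\bigr).$$

The core defining $K_e$ will be clear from the context. The pair is *admissible* for $b$ if

$$D_e\subseteq B(o_b,3s_b)\qquad\text{and}\qquad \nu_e\cdot(j-o_b)>s_b/32.\tag{8}$$

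In that case $j$ lies on the boundary of $K_e$, with outer normal $\nu_e$.

A set $F$ of admissible pairs *uses* the sites of its pairs, and it *covers* the points interior to some $K_e$ with $e\in F$. Its *region* is $\bigcup_{e\in F}K_e$. We call $F$ a *block* on $b$ if its pairs have distinct clients and it covers no site that it uses.

Given a finite set of points $Z_b\supseteq J$, let $Q_b$ be the convex hull of the 0/1 vectors $(x^b,y^b,z^b)$ such that:

- $x^b$ is the incidence vector of a block $F$ on $b$, possibly empty;
- $y^b$ is the incidence vector of the sites used by $F$;
- $z^b\in\{0,1\}^{Z_b}$ equals 1 at least on the points covered by $F$;
- $\sum_{j\in J}y^b_j\le p$ and $\sum_{j\in J}z^b_j\le |J|-p$.

Pseudo-disks with a common point are known to give non-alternating sets (Ackerman et al., 2020). The next proof gives a version of this fact that also handles boundary sites and ties.

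**Proposition 4.1.** *If $|Z_b|=O(n^2)$, then $Q_b$ is the linear image of a polytope with $O(n^{12})$ variables and constraints.*

**Proof.** Take $o_b$ as origin and put $R=s_b/32$. Create a vertex for each point of $Z_b$, adding dummy points if there are fewer than three. Create also a vertex for each admissible pair, located at its site.

Order the vertices by polar angle in $[0,2\pi)$, giving the origin angle 0, and then by distance from the origin. Among the vertices located at a site $j$, put the pairs first, in clockwise order of $\nu_e$, and the point $j$ last. These normals lie in an open half-circle by (8). Equal normals are ordered arbitrarily.

For a pair $e$, let $L_e$ consist of the vertices located in the interior of $K_e$ and the other pairs $g$ with $D_g=D_e$. For a point vertex $v$, let $L_v=\emptyset$. Write $A_e=L_e\cup\{e\}$. We show that no two sets $A_e,A_f$ alternate.

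If $D_e=D_f$, then $A_e=A_f$. If $D_e\subsetneq D_f$, then $A_e\setminus A_f$ has at most one element, namely a pair located at the point of tangency. We may therefore assume that the disks are not nested.

Suppose that $v_1<v_2<v_3<v_4$, with $v_1,v_3\in A_e\setminus A_f$ and $v_2,v_4\in A_f\setminus A_e$. None of them is located at the origin. Let $a_k$ be the boundary point of $K=K_e\cap K_f$ on the ray through $v_k$. The support function of $K_e$, for $e=(i,j)$ and a unit vector $\nu$, is

$$h_e(\nu)=\max\{i\cdot\nu+d_{ij},\,R\}.$$

For odd $k$, the point $a_k$ lies on the boundary of $K_f$. Let $\nu_k$ be an outer unit normal of $K_f$ there, which is also an outer normal of $K$. We claim that

$$h_e(\nu_k)>a_k\cdot\nu_k=h_f(\nu_k).$$

This is clear if $a_k$ is interior to $K_e$. Otherwise $v_k$ is a pair $g$ located at $a_k$ with $D_g=D_e$, and the claim holds unless $\nu_k=\nu_g$. In that case $h_f(\nu_k)>R$ by (8), so the supporting line touches $K_f$ only in $D_f$. Then $D_e$ and $D_f$ are internally tangent, which was excluded. For even $k$, we obtain symmetrically a normal $\nu_k$ of $K_e$ at $a_k$ with $h_f(\nu_k)>h_e(\nu_k)$.

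The normals $\nu_1,\dots,\nu_4$ are in counterclockwise cyclic order. By convexity of $K$, this needs checking only when $v_k$ and $v_{k+1}$ lie on the same ray. Both are then pairs located at one site, on the boundaries of both $K_e$ and $K_f$. Each has received the normal of the other pair, so the clockwise ordering of the pairs gives the required order.

Write $f=(i',j')$. Wherever $h_e-h_f$ is nonzero, it has the sign of $(i-i')\cdot\nu+d_{ij}-d_{i'j'}$. An affine function cannot have alternating signs at four cyclically ordered points of a circle. This contradiction shows that $A_e$ and $A_f$ do not alternate.

Now apply Proposition 3.2, allowing only pairs to be chosen. Besides its kind, a label records whether a pair at the current location has been chosen so far. It also records the numbers of used sites and of marked sites so far, bounded by $p$ and $|J|-p$. These records are enforced by the label list of the first vertex and by conditions on consecutive labels.

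Two pairs of the same client cannot both be chosen, because one belongs to the set $L$ of the other. Hence the valid labelings give exactly the 0/1 vectors defining $Q_b$, with $z^b$ read from the marked point vertices. There are $O(n^2)$ vertices, each with $O(n^2)$ labels. □

## 5. Splitting a feasible solution into blocks

We first define a family of cores that depends only on $I$ and $J$. We may assume that some $d_{ij}$ is positive. Let $k^*$ be the least integer with $2^{k^*}\ge 8\max d_{ij}$. Fix a finite set $U$ of rational unit vectors such that every unit vector is within distance $1/32$ of one of them.

For $k\in\mathbb Z$, let $[i]_k$ be the center of the half-open dyadic square of side $2^k/32$ containing $i$. Then $|i-[i]_k|\le 2^k/32$, and $[i]_k$ determines $[i]_\ell$ for all $\ell\ge k$.

For $u\in U\cup\{0\}$, the triple $(k,[i]_k,u)$ is a core of *level* $k$, with scale $2^k$ and center $[i]_k+2^ku$. Let $\mathcal B$ be the set of these triples for which $k=k^*$, or $d_{ij}/4\le 2^k\le 4d_{ij}$ for some $j$. Thus $|\mathcal B|=O(n^2)$.

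For the rest of this section, fix a feasible solution with set of plants $S$. Let $r_i$ be the distance from client $i$ to $S$, and let $e(i)$ be its assigned pair. Only clients with $r_i>0$ are considered. A set is *free* if its interior contains no plant.

**Construction 5.1.** Define $k_i$ by $8r_i\le 2^{k_i}<16r_i$, so that $k_i\le k^*$. For $u\in U$, put

$$T_i(u,t)=B(i+tu,\ r_i+t/8),\qquad G_i(u,k)=B\bigl([i]_k+2^ku,\ \tfrac34 2^k\bigr).$$

Call $u$ *good* for $i$ if $G_i(u,k_i)$ and all $T_i(u,t)$ with $0\le t\le16r_i$ are free. Its *reach* is the largest $k\le k^*$ such that $G_i(u,\ell)$ is free for $k_i\le\ell\le k$.

If $i$ has a good direction, choose one, $u$, of largest reach $k$, and set $b(i)=(k,[i]_k,u)$. Otherwise set $b(i)=(k,[i]_k,0)$, where $r_i/2<2^k\le r_i$. In both cases the scale of $b(i)$ exceeds $r_i/2$.

Each client thus follows an empty cone for as long as possible. This stopping rule is in the spirit of the decompositions into Lipschitz domains used in analysis (Jones, 1990).

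**Lemma 5.2.** *The core $b(i)$ belongs to $\mathcal B$, the pair $e(i)$ is admissible for it, and $K_{e(i)}$ is free. Moreover,*

$$r_i\le d_{ij}\le r_i+18\operatorname{dist}(j,K_{e(i)})\qquad\forall j\in S.\tag{9}$$

**Proof.** Write $r=r_i$, $D=D_{e(i)}$ and $K=K_{e(i)}$. Let $b(i)$ have center $o$, direction $u$ and scale $s=2^k$. If $u=0$, then $|o-i|\le s/32$, $r/2<s\le r$ and $K=D$, which give all the assertions.

Let $u\ne0$. If $k<k^*$, then $G_i(u,k+1)$ contains a plant, whose distance from $i$ lies between $7s/16$ and $57s/16$. Hence $b(i)\in\mathcal B$. Since $r\le s/8$, we also have $D\subseteq B(o,3s)$.

Next, $T_i(u,t)$ is free for all $0\le t\le s$. For $t\le16r$ this holds because $u$ is good. For larger $t$, choose $\ell$ with $\frac23 2^\ell\le t<\frac43 2^\ell$. Then $k_i\le\ell\le k$, and $T_i(u,t)\subseteq G_i(u,\ell)$ because $\frac1{32}+\frac13+\frac18+\frac16<\frac34$.

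On the other hand, $B(o,s/32)\subseteq B(i+su,s/16)$, so

$$K\subseteq\bigcup_{0\le t\le s}B(i+tu,\ r+t/16).$$

If a plant $j$ is at distance $\rho$ from $K$, some $t\in[0,s]$ therefore satisfies

$$r+t/8\le|j-i-tu|\le r+t/16+\rho.$$

Thus $t\le16\rho$ and $d_{ij}\le r+18\rho$, which proves (9).

In particular, any plant $j\in K$ lies on the boundary of $D$. Put $\nu=(j-i)/r$. The inequality $|j-i-tu|\ge r+t/8$ for small $t>0$ gives $\nu\cdot u\le-1/8$. Hence

$$\nu\cdot(j-o)\ge r+s/8-s/32>s/32.$$

So the tangent to $D$ at $j$ supports $K$, and $K$ is free. Taking for $j$ the plant assigned to $i$ gives (8). □

Consequently $F_b=\{e(i):b(i)=b\}$ is a block on $b$. It uses only sites in $S$ and covers no site in $S$. Two more lemmas are needed to bound the overlap of these blocks. The first says that nearby cones with the same direction merge.

**Lemma 5.3.** *Let $c\in S$, $\sigma>0$ and $A\ge1$. The number of distinct cores $b(i)$ of scale at least $\sigma$ with $|i-c|\le A\sigma$ is bounded by a function of $A$ alone.*

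**Proof.** These clients have $r_i\le A\sigma$. Let $\ell$ be the least integer with $2^\ell\ge8A\sigma$. There are $O(1+\log A)$ levels $k$ with $\sigma\le2^k\le2^\ell$, and at each of them $([i]_k,u)$ takes $O(A^2)$ values.

If $b(i)$ has level above $\ell$, then its direction $u$ is nonzero and $k_i\le\ell$. Its level is the largest $k\le k^*$ such that $G_i(u,\ell),\dots,G_i(u,k)$ are free. This level, and hence $b(i)$, is determined by $([i]_\ell,u)$. □

The second lemma says that a client disk almost contained in a much larger one receives a large core.

**Lemma 5.4.** *Let $c$ be a point, $\rho\ge0$ and $u\in U$. Let clients $i,i'$ have radii $r=r_i$ and $r'=r_{i'}$ with $576\rho\le r\le r'/32$. Suppose that*

$$i=c+(r+\delta)v,\qquad i'=c+(r'+\delta')v',$$

*where $\delta,\delta'\in[0,18\rho]$ and the unit vectors $v,v'$ are within $1/32$ of $u$. Then the scale of $b(i)$ exceeds $r'/4$.*

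**Proof.** For $0\le t\le r'/2$, the free disk $B(i',r')$ contains $B(c+(\delta'+r+t)v',\,r+t)$. The center of the latter is within

$$r|v-v'|+t|u-v'|+\delta+\delta'\le r/8+t/32$$

of $i+tu$. Therefore the disks

$$W(t)=B(i+tu,\ 7r/8+31t/32),\qquad 0\le t\le r'/2,$$

are free. We have $G_i(u,k)\subseteq W(2^k)$ whenever $8r\le2^k\le r'/2$, which includes $k=k_i$. We also have $T_i(u,t)\subseteq W(t)$ for $r/4\le t\le16r$.

It remains to consider $0<t<r/4$. Suppose that a plant $i+a$ is interior to $T_i(u,t)$. From $|a|\ge r$ and $|a-tu|<r+t/8$ we get $-2a\cdot u<r/4$ and $|a|<41r/32$. Hence

$$|a-ru|^2<\bigl((41/32)^2+5/4\bigr)r^2<(59r/32)^2.$$

The plant is then interior to $W(r)$, a contradiction. So $u$ is good for $i$, and its reach $k$ satisfies $2^k>r'/4$. □

**Proposition 5.5.** *There is an absolute integer constant $\kappa$ with the following property. For every point $a$ and every $\sigma>0$, at most $\kappa$ of the blocks $F_b$ with $s_b\ge\sigma$ have a region meeting $B(a,600\sigma)$.*

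**Proof.** Let $c$ be a plant closest to $a$, and put $\rho=|a-c|+600\sigma$. The region of each block being counted contains a plant and has diameter at most $6s_b$. Thus $\rho\le1200\sigma+6s_b\le1206s_b$.

For each such block, select one of its clients $i$ for which $K_{e(i)}$ meets $B(a,600\sigma)$. By (9),

$$r_i\le|i-c|\le r_i+18\rho.$$

The selected clients with $r_i<576\rho$ are within $594\rho$ of $c$, and their cores have scale at least $\rho/1206$. Lemma 5.3 bounds their number by an absolute constant.

Divide the other selected clients into $|U|$ classes, according to a vector $u\in U$ within $1/32$ of their direction from $c$. Let $r'$ be the largest radius in a class. All its members are within $2r'$ of $c$. Their cores have scale at least $r'/64$, by Construction 5.1 if $r_i>r'/32$ and by Lemma 5.4 otherwise. Lemma 5.3 therefore bounds the size of each class by an absolute constant. □

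## 6. A new set of constraints

To express the overlap bound linearly, we test each block at finitely many points. Call an ordered pair $(b,b')$ of cores in $\mathcal B$ *close* if $s_b\ge s_{b'}$ and $|o_b-o_{b'}|\le6s_b$. This includes $b=b'$. Its *test point* is

$$q(b,b')=(1-\mu)o_{b'}+\mu o_b,\qquad \mu=\min\{1,\,100s_{b'}/s_b\}.$$

This point lies in $B(o_{b'},600s_{b'})$.

**Lemma 6.1.** *Let $F,F'$ be blocks on $b,b'\in\mathcal B$, with $s_b\ge s_{b'}$. If their regions meet, then $(b,b')$ is close and $F$ covers $q(b,b')$.*

**Proof.** Let $a$ be a common point, with $a\in K_e$ and $e\in F$. By (8), $|a-o_b|\le3s_b$ and $|a-o_{b'}|\le3s_{b'}$, so the pair is close. If $\mu=1$, the test point is $o_b$, which is interior to $K_e$. Otherwise, by convexity, $K_e$ contains the disk with center $(1-\mu)a+\mu o_b$ and radius $\mu s_b/32>3s_{b'}$. The test point is within $3s_{b'}$ of that center. □

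Let $Z_b$ consist of $J$ and all the test points $q(b,b')$. Put $x^b_{ij}=0$ when $(i,j)$ is not admissible for $b$. The new constraints are

$$(x^b,y^b,z^b)\in Q_b\quad\forall b\in\mathcal B,\tag{10}$$

$$x_{ij}=\sum_{b\in\mathcal B}x^b_{ij}\quad\forall i\in I,\ j\in J:\ d_{ij}>0,\tag{11}$$

$$\sum_{b\in\mathcal B}y^b_j\le\kappa y_j,\qquad\sum_{b\in\mathcal B}z^b_j\le\kappa(1-y_j)\quad\forall j\in J,\tag{12}$$

$$\sum_{b:\,(b,b')\text{ close}}z^b_{q(b,b')}\le\kappa\quad\forall b'\in\mathcal B.\tag{13}$$

**Proposition 6.2.** *Constraints (2)–(5) and (10)–(13) define a formulation with $O(n^{14})$ variables and constraints.*

**Proof.** Given a feasible solution, take the blocks $F_b$ of Section 5, with $z^b$ indicating exactly the covered points. Lemma 5.2 gives (10) and (11). It also shows that closed sites are not used and open sites are not covered. So (12) follows from Proposition 5.5, with $a=j$ and $\sigma$ the smallest scale in $\mathcal B$. The same proposition, with $a=o_{b'}$ and $\sigma=s_{b'}$, gives (13). The count follows from Proposition 4.1 and $|\mathcal B|=O(n^2)$. □

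**Proposition 6.3.** *For every solution of (2)–(5) and (10)–(13), there are an integer $M\ge1$ and a list of at most $(5\kappa+7)M$ solutions of (2)–(6) such that each pair $(i,j)$ is assigned in at least $Mx_{ij}$ members of the list.*

**Proof.** Write each $(x^b,y^b,z^b)$ as a convex combination of the 0/1 vectors defining $Q_b$. By (3) and (4), we can also write $y$ as a convex combination of incidence vectors of $p$-subsets of $J$. Let $M$ be the total number of terms in all these combinations. Replace each term of weight $\lambda$ by $\lceil M\lambda\rceil$ copies.

The copies of $p$-subsets give at most $2M$ feasible solutions. If $d_{ij}=0$, then $i$ is assigned to $j$ whenever $j$ is open, and hence in at least $My_j\ge Mx_{ij}$ of them.

Call the other copies *items*, discarding those whose block is empty. By (11), each pair with $d_{ij}>0$ belongs to at least $Mx_{ij}$ items.

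Order the items by nonincreasing scale, and consider one on a core $b'$. By Lemma 6.1, this item and all earlier items whose regions meet its own cover their respective test points for $b'$. By (13), there are at most $\kappa M+M$ such items. Greedy coloring therefore divides the items into at most $(\kappa+1)M$ classes, each with pairwise disjoint regions. Within a class, no client appears twice and no used site is covered.

Define the *load* of an item as

$$\frac1p\sum_{j\in J}y^b_j+\frac1{|J|-p}\sum_{j\in J}z^b_j,$$

evaluated at its 0/1 vector, and omit the second term if $p=|J|$. Each term is at most 1. By (4) and (12), the total load is at most $2(\kappa+1)M$.

Go through each class, adding items to the current group and starting a new group whenever the next item would bring its load above 1. Two consecutive groups have total load above 1, so a class of load $\ell$ gives at most $2\ell+1$ groups. There are at most $5(\kappa+1)M$ groups altogether.

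Every group is a single item or has load at most 1. In either case it uses at most $p$ sites and covers at most $|J|-p$ sites, and these two sets are disjoint. We can thus open exactly $p$ sites, including all the used ones and none of the covered ones. For every pair $e=(i,j)$ of the group, $j$ is open and no plant is interior to $D_e$, so $i$ may be assigned to $j$. Assign the remaining clients to any closest plant, and add this solution to the list. □

**Proof of Theorem 1.1.** Since $w\ge0$, the profits of the solutions in Proposition 6.3 add up to at least $M\,w\cdot x$. One of them therefore has profit at least $w\cdot x/C$, where $C=5\kappa+7$.

For rational data, the cores and test points are rational and have polynomial length. Each geometric test is a semialgebraic condition of fixed size, so the formulation can be built in polynomial time. By Proposition 3.2 and the standard decomposition of $y$, an optimal point can be decomposed in polynomial time, with $M$ polynomially bounded. The list can then be computed in polynomial time. □

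## 7. The case of three dimensions

We encode stable set problems by points and cubic curves. Call a graph *representable* if each vertex $v$ can be given a point $(t_v,h_v)\in\mathbb Q^2$ and a rational polynomial $f_v$ of degree at most 3 such that the numbers

$$\Delta(v,v')=h_{v'}-f_v(t_{v'})$$

have two properties. First, $\Delta(v,v')=0$ if and only if $v=v'$. Second, $v$ and $v'$ are adjacent if and only if $\Delta(v,v')<0$ or $\Delta(v',v)<0$.

**Proposition 7.1.** *For every representable graph with $N$ vertices, there is an instance in $\mathbb R^3$ with $n=3N$, without ties, having a client $i_v$ and a site $j_v$ for each vertex $v$. The sets $\{v:x_{i_vj_v}=1\}$ given by its feasible solutions are exactly the stable sets.*

**Proof.** Write $f_v(t)=\sum_{k=0}^3a_{vk}t^k$. Choose a rational $A>\max_va_{v2}$ and put $\mu_v=A-a_{v2}$. For a small rational $\varepsilon>0$, let

$$j_v=\bigl(t_v,\ \varepsilon t_v^3,\ \varepsilon(h_v-At_v^2)\bigr),\qquad i_v=\frac1{2\mu_v}\Bigl(a_{v1},\ \frac{a_{v3}}\varepsilon,\ -\frac1\varepsilon\Bigr).$$

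Expanding the squares gives

$$\mu_v\bigl(|i_v-j_{v'}|^2-|i_v-j_v|^2\bigr)=\Delta(v,v')+O(\varepsilon^2).$$

For $v'\neq v$, site $j_{v'}$ is therefore strictly closer to $i_v$ than $j_v$ if $\Delta(v,v')<0$, and strictly farther otherwise. Add $N$ remote sites and let $p=N$. A small perturbation makes the points distinct and removes ties, while preserving these comparisons.

If $v$ and $v'$ are adjacent, $x_{i_vj_v}$ and $x_{i_{v'}j_{v'}}$ cannot both equal 1. Conversely, a stable set is obtained by opening its sites and completing with remote ones. □

Let $\Gamma_m$ be the graph whose vertices are the ordered pairs of distinct elements of $\{1,\dots,m\}$, with $(a,b)$ adjacent to every $(b,c)$. The lexicographic product $G[H]$ has vertex set $V(G)\times V(H)$. In it, $(v,a)$ and $(v',a')$ are adjacent if $vv'$ is an edge of $G$, or if $v=v'$ and $aa'$ is an edge of $H$.

**Proposition 7.2.** *The graphs $\Gamma_m$ are representable. If $G$ and $H$ are representable, so is $G[H]$.*

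**Proof.** The first part is a moment curve construction, of the kind used by Cohen-Addad et al. (2018). For $v=(a,b)$, put

$$t_v=a+\frac b{2m+2},\qquad h_v=t_v^4,\qquad f_v(t)=t^4-(t-t_v)^2(t-b)(t-b-\tfrac12).$$

For $v'=(a',b')\neq v$, the number $\Delta(v,v')$ is nonzero, and it is negative exactly when $a'=b$.

For the product, denote the data of $H$ by bars. For a small rational $\delta>0$, put

$$t_{(v,a)}=t_v+\delta\bar t_a,\qquad h_{(v,a)}=f_v(t_{(v,a)})+\delta^4\bar h_a,$$

$$f_{(v,a)}(t)=f_v(t)+\delta^4\bar f_a\Bigl(\frac{t-t_v}\delta\Bigr).$$

The value of $\Delta$ at $((v,a),(v',a'))$ equals $\delta^4\bar\Delta(a,a')$ if $v=v'$. Otherwise it tends to $\Delta(v,v')\neq0$ as $\delta\to0$. □

Let $\alpha_w(G)$ be the maximum weight of a stable set. A *relaxation* of $G$ is a polytope $Q$ with a linear map $\pi$ to $\mathbb R^{V(G)}$ whose image contains the incidence vector $\chi^T$ of every stable set $T$. Call $G$ *$(r,g)$-hard* if every relaxation of size at most $r$ admits $w\ge0$ and $\xi\in\pi(Q)$ with $w\cdot\xi>g\,\alpha_w(G)$.

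Lexicographic products are a classical means of amplifying hardness of approximation (see Garey and Johnson, 1979). The following lemma does the same for linear relaxations.

**Lemma 7.3.** *Let $g,g'\ge1$. If $G$ is $(2^{|V(H)|}r,g)$-hard and $H$ is $(r,g')$-hard, then $G[H]$ is $(r,gg')$-hard.*

**Proof.** Let $(Q,\pi)$ be a relaxation of $G[H]$ of size at most $r$. Write $(\xi\otimes\eta)_{(v,a)}=\xi_v\eta_a$, and consider

$$\{\xi:\ \xi\otimes\chi^T\in\pi(Q)\text{ for every stable set }T\text{ of }H\}.$$

Using one copy of $Q$ for each $T$, this set is the image of a relaxation of $G$ of size at most $2^{|V(H)|}r$. It therefore contains a point $\xi$ with $w\cdot\xi>g\,\alpha_w(G)$ for some $w\ge0$.

Fix this $\xi$, which is nonzero. The set $\{\eta:\xi\otimes\eta\in\pi(Q)\}$ is the image of a relaxation of $H$ of size at most $r$. It contains a point $\eta$ with $w'\cdot\eta>g'\alpha_{w'}(H)$ for some $w'\ge0$. Then

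$$(w\otimes w')\cdot(\xi\otimes\eta)>gg'\,\alpha_w(G)\,\alpha_{w'}(H)=gg'\,\alpha_{w\otimes w'}(G[H]).\qquad\square$$

**Proof of Theorem 1.2.** A linear relaxation of Max-Cut on $m$ vertices is a polytope containing a point for each cut, with a linear objective for each instance that is exact on these points. By Kothari et al. (2017, Corollary 1.3), there is $\beta\in(0,1]$ such that, for all large $m$, every such relaxation of size at most $2^{m^\beta}$ has integrality gap greater than $3/2$.

The stable sets of $\Gamma_m$ are the subsets of the directed cuts $\{(a,b):a\in X,\ b\notin X\}$. If $w_{(a,b)}=w_{(b,a)}$ is the weight of edge $ab$, then $\alpha_w(\Gamma_m)$ is the maximum cut weight. A relaxation of $\Gamma_m$ is thus a relaxation of Max-Cut, and $\Gamma_m$ is $(2^{m^\beta},3/2)$-hard.

Put $H_1=\Gamma_m$ and

$$H_{k+1}=\Gamma_{m_k}[H_k],\qquad m_k=\bigl\lceil(2|V(H_k)|)^{1/\beta}\bigr\rceil.$$

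Since $|V(H_k)|\ge m^\beta$, Lemma 7.3 shows by induction that $H_k$ is $(2^{m^\beta},(3/2)^k)$-hard. Fix $k$ with $(3/2)^k\ge C$. Then $H_k$ is representable and has $m^{O(1)}$ vertices, with an exponent depending only on $C$.

Apply Proposition 7.1 to $H_k$. A formulation of the resulting instance, projected onto the variables $x_{i_vj_v}$, is a relaxation of $H_k$. If its gap is at most $C$, its size exceeds $2^{m^\beta}$, which is at least $2^{n^\gamma}$ for some $\gamma=\gamma(C)>0$.

For the last assertion, take a Max-Cut instance and the $k$-th lexicographic power of $\Gamma_m$, with product weights. The optimum of the corresponding location instance is the $k$-th power of the maximum cut weight. For fixed $k$ the instance can be built in polynomial time, since each small parameter above only has to preserve polynomially many strict polynomial inequalities of bounded degree. A $C$-approximation would estimate the maximum cut within a factor $C^{1/k}$. This is NP-hard when $C^{1/k}<17/16$ (Håstad, 2001). □

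## 8. Conclusions

For Euclidean distances and arbitrary nonnegative profits, CAC of polynomial size and bounded gap exist for all instances in $\mathbb R^d$ exactly when $d\le2$. Table 1 collects the results.

**Table 1.** Worst-case size and gap of formulations.

| Space | Formulation | Gap | Size | Result |
|---|---|---|---|---|
| Line | All single-client inequalities and (7) | $\Omega(n)$ | Any | Example 2.1 |
| Plane | (2)–(5), (10)–(13) | $O(1)$ | $O(n^{14})$ | Theorem 1.1 |
| Plane | Any | $1$ | $2^{\Omega(\sqrt n)}$ | Proposition 2.1 |
| $\mathbb R^3$ | Any | Any constant | $2^{n^{\Omega(1)}}$ | Theorem 1.2 |

The dichotomy persists when the number of plants is not fixed. In the plane, take the convex hull of the union of the formulations over $p$, which multiplies the size by $O(n)$. In space, the proof of Proposition 7.1 still applies. Reading sites as products and clients as ideal points, we also obtain a constant-factor approximation for assortment optimization with two-dimensional Euclidean preferences.

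Our results do not cover opening costs, colocated sites or other norms. It also remains open whether polynomial size allows gap $1+\varepsilon$ in the plane for every fixed $\varepsilon>0$.
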